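\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{remark}[assumption]{Remark}
\newtheorem{theorem}[assumption]{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof}. }{\hfill$\Box$\par\medskip}

\title{Sharp and dimension-free iteration bounds for linesearch-based derivative-free methods on noisy problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

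\begin{abstract}
We study the minimization of a smooth function of $n$ variables from noisy function values. For their linesearch method SDFL, De Santis, Liuzzi and Lucidi stated that the expected gradient norm exceeds $\eps$ in $\cO(n^2\eps^{-2})$ iterations, and left the bound $\cO(n\eps^{-2})$ open. We prove the latter bound and show that it is sharp. It requires estimates whose reliability grows with $n$, and we show that SDFL can diverge otherwise. We then change the stepsize update and keep the linesearch. Under a noise condition that is independent of $n$ and weaker than the original one, the bound becomes $\Theta(\eps^{-2}\log^2n)$ when the coordinates are visited cyclically, and $\Theta(\eps^{-2})$ when they are visited in random order. The gradient tends to zero almost surely, and an iteration still costs $\cO(n)$ function estimates on average.
\end{abstract}

\section{Introduction}

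The object of this paper is the unconstrained problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),\qquad f(x)=\E_\xi[f(x,\xi)],
\end{equation}
where $f$ is smooth and possibly nonconvex, and only random estimates of its values can be computed. For a method with iterates $x_k$ and a tolerance $\eps>0$, set
\[
\begin{gathered}
T_\eps=\inf\{k:\|\nabla f(x_k)\|\le\eps\},\qquad
N_\eps=|\{k:\|\nabla f(x_k)\|>\eps\}|,\\
K_\eps=\{k:\E\|\nabla f(x_k)\|>\eps\}.
\end{gathered}
\]
Most complexity results concern $T_\eps$. Bounds on $N_\eps$ and $|K_\eps|$ describe the whole run, and $T_\eps\le N_\eps$. We review the closest work by class of methods.

{\em Model-based and gradient-estimation methods.} Expected bounds of order $\eps^{-2}$ on $T_\eps$ for stochastic trust-region methods were obtained in \cite{BCMS}. In \cite{DSC,SCD} random subspaces are combined with common random numbers, which gives $\tilde\cO(n\eps^{-2})$ iterations and $\tilde\cO(n^2\eps^{-4})$ samples under a Bernstein condition on the noise. With exact values, the finite-difference method of \cite{Gra} needs $\cO(n\eps^{-2})$ evaluations. In \cite{YC} a one-point smoothing method with tuned parameters is shown to need $\cO(n^2\eps^{-6})$ samples.

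{\em Direct search methods.} With deterministic directions, the standard bounds are $\cO(n\eps^{-2})$ iterations and $\cO(n^2\eps^{-2})$ function values up to $T_\eps$; see the survey \cite{DRRZ} and, for noisy values, \cite{Dza}. No choice of positive spanning set lowers the factor $n^2$ in that analysis \cite{DVZ}. Random directions reduce it to $n$, both for exact \cite{GRVZ} and for noisy values \cite{DRV}. Weak tail conditions on the estimates were introduced in \cite{RVZ}.

{\em Linesearch methods.} These methods extrapolate along each coordinate in turn \cite{LS}. Their complexity with exact values is studied in \cite{BKLL,BCLL}. In particular, \cite{BCLL} proves $T_\eps=\cO(n\eps^{-2})$, with $\cO(n^2\eps^{-2})$ evaluations, and $N_\eps=\cO(n^2\eps^{-2})$. The stochastic method SDFL was proposed by De Santis, Liuzzi and Lucidi \cite{DLL}. They state that $\nabla f(x_k)\to0$ almost surely and that $|K_\eps|=\cO(n^2\eps^{-2}/\beta^2)$, where $\beta$ is the probability that an estimate is accurate. They leave the reduction of $n^2$ to $n$ for future work. Extrapolation for noisy nonsmooth problems is analyzed in \cite{PRS}.

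\subsection{Our contribution}

We analyze SDFL and a variant, SDFL-E, whose initial stepsize follows the Euclidean length of the last displacement instead of its largest component.
\begin{enumerate}
\item For SDFL, unchanged, $\E N_\eps$ and $|K_\eps|$ are $\cO(n\eps^{-2})$ when $1-\beta$ is at most a constant times $1/n$ (Corollary~\ref{cor:main}). This is the bound asked for in \cite{DLL}. The restriction on $\beta$ does not appear there, but it is needed up to a logarithm: SDFL can diverge when $1-\beta$ is of order $(\ln n)/n$ (Proposition~\ref{prop:div}).
\item For SDFL-E, both quantities are $\cO(\eps^{-2}\log^2n)$ with the cyclic order and $\cO(\eps^{-2})$ with a random order (Corollary~\ref{cor:main}). The noise condition does not involve $n$, follows from the hypotheses of \cite{DLL}, and allows bias and infinite variance.
\item All three orders are attained on convex functions without noise (Theorem~\ref{th:lower}).
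\item Up to $T_\eps$, SDFL-E uses an expected number of estimates of order $n\eps^{-2}\log^2n$ with the cyclic order, and $n\eps^{-2}$ with a random order. We also bound the expected number of samples (Theorem~\ref{th:cost}).
\end{enumerate}
None of the methods uses $L$ or $\eps$. To our knowledge, the three bounds on $N_\eps$ are new even for exact values, where they replace the factor $n^2$ of \cite{BCLL} for problem \eqref{prob}. The cyclic result also lowers the evaluation bound of direct search and coordinate linesearch with deterministic directions from $n^2$ to $n\log^2n$. The bound $\cO(n\eps^{-2})$ in item 4 has the same order as those of \cite{GRVZ,DRV,Gra}; what SDFL-E adds is the control of the whole run.

\subsection{Assumptions}

Two conditions on $f$ are in force throughout.

\begin{assumption}\label{ass:low}
There is $\flow\in\R$ with $f(x)\ge\flow$ for all $x\in\R^n$.
\end{assumption}

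\begin{assumption}\label{ass:lip}
The function $f$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.
\end{assumption}

In \cite{DLL}, $f$ is also required to have compact level sets and to be bounded above. These two properties are incompatible on $\R^n$, and we use neither.

The norm is Euclidean, $t_+=\max\{t,0\}$ and $t\wedge t'=\min\{t,t'\}$. The starting data are deterministic. The constants in $\cO(\cdot)$ may depend on $L$, on $f(x_0)-\flow$ and on the parameters of the method, but not on $n\ge2$ or $\eps\in(0,1]$.

\section{The linesearch-type algorithms}

Both methods use the linesearch of \cite{DLL}, which we restate as Algorithm~\ref{alg:ls}. Here $F(z)$ is an estimate of $f(z)$, and $\sigma>0$ is the sufficient decrease parameter, written $\gamma c\eps_f$ in \cite{DLL}. Within one call, each estimate is computed once and stored.

\begin{algorithm}[ht]
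\caption{LS$(y,e,a)$: linesearch from $y$ along $\pm e$ with initial stepsize $a>0$}\label{alg:ls}
\begin{algorithmic}[1]
\State set $p=e$; compute $F(y)$ and $F(y+ap)$
\If{$F(y+ap)>F(y)-\sigma a^2$}
\State set $p=-e$; compute $F(y+ap)$
\State {\bf if} $F(y+ap)>F(y)-\sigma a^2$ {\bf then return} $(0,p)$
\EndIf
\State set $\alpha=a$; compute $F(y+2\alpha p)$
\While{$F(y+2\alpha p)\le F(y+\alpha p)-\sigma\alpha^2$}
\State set $\alpha=2\alpha$; compute $F(y+2\alpha p)$
\EndWhile
\State {\bf return} $(\alpha,p)$
\end{algorithmic}
\end{algorithm}

An iteration applies LS once along every coordinate, as in Algorithm~\ref{alg:main}. In the {\em cyclic order}, $i_j=j$. In the {\em random order}, $i_j$ is drawn uniformly from the indices not yet used in the iteration, conditionally on everything that has happened before.

\begin{algorithm}[ht]
\caption{Common scheme of SDFL and SDFL-E}\label{alg:main}
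\begin{algorithmic}[1]
\State {\bf data} $x_0\in\R^n$, $\sigma>0$, $\theta\in(0,1)$, initial stepsizes $\bar\alpha_0^1,\dots,\bar\alpha_0^n$
\For{$k=0,1,\dots$}
\State set $y_k^1=x_k$
\For{$j=1,\dots,n$}
\State choose the next coordinate $i=i_j$
\State set $(\alpha_k^i,p_k^i)=\mathrm{LS}(y_k^j,e_i,\bar\alpha_k^i)$ and $y_k^{j+1}=y_k^j+\alpha_k^ip_k^i$
\EndFor
\State set $x_{k+1}=y_k^{n+1}$ and $s_k=x_{k+1}-x_k$
\State compute $\bar\alpha_{k+1}^1,\dots,\bar\alpha_{k+1}^n$ by \eqref{ruleS} or \eqref{ruleE}
\EndFor
\end{algorithmic}
\end{algorithm}

{\em SDFL} \cite{DLL} uses the cyclic order, a parameter $\eta\in(0,1]$ and values $\tilde\alpha_0^i>0$. With $\Delta_k=\max_i\tilde\alpha_k^i$, it sets
\begin{equation}\label{ruleS}
\bar\alpha_k^i=\max\{\tilde\alpha_k^i,\eta\Delta_k\},\qquad
\tilde\alpha_{k+1}^i=\begin{cases}\theta\bar\alpha_k^i&\text{if }s_k=0,\\ \max\{\alpha_k^i,\bar\alpha_k^i\}&\text{otherwise.}\end{cases}
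\end{equation}

{\em SDFL-E} uses either order and a parameter $r_0>0$. It sets
\begin{equation}\label{ruleE}
\bar\alpha_k^i=\frac{r_k}{\sqrt n},\qquad r_{k+1}=\max\{\theta r_k,\|s_k\|\}.
\end{equation}
Under \eqref{ruleS}, one successful coordinate prevents all stepsizes from shrinking. Under \eqref{ruleE}, they shrink whenever the root mean square of the accepted steps is below the initial stepsize. A similar link between $\|s_k\|/\sqrt n$ and a finite-difference interval is used in \cite{Gra}. Note that the parameter held fixed as $n$ varies is $r_0$, so the first trial steps have length $r_0/\sqrt n$.

To treat the two methods together, we put
\[
r_k=\sqrt n\,\Delta_k\ \text{ and }\ m=n/\eta^2\quad\text{for SDFL},\qquad\qquad m=1\quad\text{for SDFL-E}.
\]
The steps of one iteration are orthogonal, so $\|s_k\|^2=\sum_i(\alpha_k^i)^2$ and $\|y_k^j-x_k\|$ is nondecreasing in $j$.

\begin{lemma}\label{lem:rec}
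For both methods,
\begin{equation}\label{rec}
\sum_{i=1}^n(\bar\alpha_k^i)^2\le r_k^2,\qquad r_{k+1}^2\le\theta^2r_k^2+m\|s_k\|^2.
\end{equation}
\end{lemma}
\begin{proof}
For SDFL-E this is immediate. For SDFL we have $\max_i\bar\alpha_k^i=\Delta_k$, which gives the first inequality. If $s_k=0$, then $\Delta_{k+1}=\theta\Delta_k$. Otherwise $\|s_k\|_\infty\ge\eta\Delta_k$, and so $\Delta_{k+1}=\max\{\Delta_k,\|s_k\|_\infty\}\le\|s_k\|/\eta$.
\end{proof}

\section{Probabilistic estimates of $f$}

A run is a sequence of actions, each of which draws an index or computes an estimate. The {\em past} at a given moment is the $\sigma$-field generated by the outcomes of all earlier actions. We write $\E_k$ and $\Prob_k$ for conditioning on the past at the start of iteration $k$. That past determines $x_k$, $r_k$ and the $\bar\alpha_k^i$.

\begin{assumption}\label{ass:noise}
Whenever a call {\rm LS}$(y,e,a)$ requests an estimate $F(z)$, and $\mathcal H$ is the past just before the request,
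\begin{equation}\label{noise}
\E\Big[\Big(|F(z)-f(z)|-\frac{\sigma a^2}{3}\Big)_+\,\Big|\,\mathcal H\Big]\le\kappa\sigma\max\{a,\|z-y\|\}^2,
\end{equation}
where $\kappa$ is a constant such that
\begin{equation}\label{kappa}
0\le\kappa\le\frac{1-\theta^2}{64\,m}.
\end{equation}
\end{assumption}

Thus errors up to $\sigma a^2/3$ are unrestricted, and only the mean excess over this level is controlled. For comparison, \cite[Assumption 5]{DLL} requires, with $\sigma=\gamma c\eps_f$, $\gamma>2$, $\beta\in(0,1)$ and $\delta_k=\min_i\bar\alpha_k^i$,
\begin{equation}\label{old}
\E\big[|F(z)-f(z)|^2\,\big|\,\mathcal H\big]\le c^2\eps_f^2(1-\beta)\delta_k^4.
\end{equation}
It also requires that the error be at most $c\eps_f\delta_k^2$ with probability at least $\beta$, which follows from \eqref{old} by Markov's inequality. The results of \cite{DLL} further suppose that, for some $\nu$,
\begin{equation}\label{oldbeta}
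\frac{1}{1+(\gamma-2)/4}<\nu<1,\qquad
\frac{\beta^2}{1-\beta^2}>\frac{2\nu}{\min\{\nu(\gamma-2)\eta^2,(1-\nu)(1-\theta^2)\}}.
\end{equation}

\begin{proposition}\label{prop:compare}
Suppose that \eqref{old} holds. Then Assumption~\ref{ass:noise} is satisfied if
\begin{equation}\label{newbeta}
1-\beta\le\frac{\gamma^2(1-\theta^2)}{48\,m}.
\end{equation}
For SDFL-E, condition \eqref{newbeta} follows from \eqref{oldbeta}, and it holds for every $\beta$ if $\gamma^2\ge48/(1-\theta^2)$.
\end{proposition}
\begin{proof}
For $b>0$ we have $(t-b)_+\le t^2/(4b)$. Taking $b=\sigma a^2/3$ and using $\delta_k\le a$, we obtain \eqref{noise} with $\kappa=3(1-\beta)/(4\gamma^2)$. For this value, \eqref{kappa} is \eqref{newbeta}. Under \eqref{oldbeta},
\[
1-\beta\le\frac{1-\beta^2}{\beta^2}<\frac{(1-\nu)(1-\theta^2)}{2\nu}<\frac{(\gamma-2)(1-\theta^2)}8\le\frac{\gamma^2(1-\theta^2)}{64},
\]
which gives \eqref{newbeta} with $m=1$. The last claim is clear.
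\end{proof}

Estimates satisfying \eqref{noise} with a given $\kappa>0$ can be obtained by averaging. Let $\tau=\max\{a,\|z-y\|\}$, and draw
\begin{equation}\label{batch}
h=\Big\lceil\frac{V}{\kappa^2\sigma^2\tau^q}\Big\rceil
\end{equation}
fresh independent copies of $\xi$, where $V>0$ and $q$ are as follows.
\begin{itemize}
\item[(a)] {\em Bounded variance}, $q=4$. If ${\rm Var}\,f(x,\xi)\le V$ for all $x$, let $F(z)$ be the sample mean of $f(z,\xi)$.
\item[(b)] {\em Common random numbers}, $q=2$. If ${\rm Var}[f(z,\xi)-f(y,\xi)]\le V\|z-y\|^2$ for all $y,z$, let $F(z)-F(y)$ be the sample mean of $f(z,\xi)-f(y,\xi)$. Since LS uses only differences of estimates, we may set $F(y)=f(y)$ in the analysis.
\end{itemize}
In both cases the error has second moment at most $\kappa^2\sigma^2\tau^4$, so \eqref{noise} holds.

\section{Convergence analysis}

Assumption~\ref{ass:noise} is in force in Sections~\ref{sec:prelim} and~\ref{sec:grad}, and the results apply to both methods. The point at which a linesearch stops depends on the errors, so \eqref{noise} cannot be applied directly to the accepted point. We account for each error at the moment when the estimate is requested.

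\subsection{Preliminary properties}\label{sec:prelim}

Consider one call LS$(y,e,a)$, and let $\E'$ and $\Prob'$ denote conditioning on the past at its start. Let $(\alpha,p)$ be its output, with $\alpha=\infty$ if it does not stop. We call $(|F(z)-f(z)|-\sigma a^2/3)_+$ the {\em excess} at $z$. Let $W_0$ be the sum of the excesses at those of the points $y$, $y\pm ae$ that are evaluated. For $l\ge1$, let $W_l$ be the excess at $y+2^lap$ if this point is evaluated, and $W_l=0$ otherwise. The point is evaluated exactly when $\alpha\ge2^{l-1}a$, and this event is known before the request. Hence \eqref{noise} gives
\begin{equation}\label{W}
\E'W_0\le3\kappa\sigma a^2,\qquad \E'W_l\le\kappa\sigma4^la^2\,\Prob'(\alpha\ge2^{l-1}a)\quad(l\ge1).
\end{equation}

\begin{proposition}\label{prop:ls}
The linesearch stops almost surely, and
\begin{equation}\label{lsdec}
\E'\Big[f(y+\alpha p)+\frac\sigma4\alpha^2\Big]\le f(y)+3\kappa\sigma a^2.
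\end{equation}
\end{proposition}
\begin{proof}
Suppose that $\alpha\ge t=2^la$ for some $l\ge0$. Adding the tests passed up to the step $t$, we get
\[
F(y+tp)-F(y)\le-\sigma a^2\Big(1+\frac{4^l-1}3\Big)=-\frac\sigma3(t^2+2a^2).
\]
Each of the two errors is at most $\sigma a^2/3$ plus its excess. Therefore
\begin{equation}\label{truedec}
f(y+tp)-f(y)\le-\frac\sigma3t^2+W_0+\dots+W_l.
\end{equation}
Fix $J\ge1$ and let $\alpha_J=\alpha\wedge2^Ja$. By \eqref{truedec}, or trivially if $\alpha=0$,
\[
f(y+\alpha_Jp)-f(y)\le-\frac\sigma3\alpha_J^2+\sum_{l=0}^JW_l.
\]
Summing a geometric series gives $\sum_{l=1}^J4^la^2\ind_{\{\alpha\ge2^{l-1}a\}}\le\frac{16}3\alpha_J^2$. Since $\kappa\le1/64$, it follows from \eqref{W} that $\sum_{l=1}^J\E'W_l\le\frac\sigma{12}\E'\alpha_J^2$. This proves \eqref{lsdec} with $\alpha_J$ in place of $\alpha$.

By Assumption~\ref{ass:low}, $\E'\alpha_J^2$ is then bounded uniformly in $J$. Monotone convergence gives $\E'\alpha^2<\infty$, so $\alpha$ is finite almost surely. Fatou's lemma now yields \eqref{lsdec}.
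\end{proof}

By induction, every iteration is completed almost surely. As in \cite{BCMS,Dza,DLL}, progress is measured by a combination of the objective and the squared stepsize:
\[
\Phi_k=f(x_k)-\flow+\frac{\sigma}{8m}r_k^2.
\]
The last term of $\Phi_0$ is $\sigma\eta^2\Delta_0^2/8$ for SDFL and $\sigma r_0^2/8$ for SDFL-E, so $\Phi_0$ does not involve $n$.

\begin{proposition}\label{prop:phi}
For every $k$,
\begin{equation}\label{phidec}
\E_k\Big[\Phi_{k+1}+\frac\sigma8\|s_k\|^2\Big]\le\Phi_k-\frac{\sigma(1-\theta^2)}{16m}r_k^2.
\end{equation}
Consequently,
\begin{equation}\label{sums}
\sum_{k=0}^\infty\E\|s_k\|^2\le\frac{8\Phi_0}\sigma,\qquad
\sum_{k=0}^\infty\E r_k^2\le\frac{16m\Phi_0}{\sigma(1-\theta^2)}.
\end{equation}
\end{proposition}
\begin{proof}
Apply \eqref{lsdec} to the $n$ linesearches of iteration $k$. The tower property and \eqref{rec} give
\[
\E_k\Big[f(x_{k+1})+\frac\sigma4\|s_k\|^2\Big]\le f(x_k)+3\kappa\sigma r_k^2.
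\]
By \eqref{rec} again, $\frac\sigma{8m}r_{k+1}^2\le\frac{\sigma\theta^2}{8m}r_k^2+\frac\sigma8\|s_k\|^2$. So the left-hand side of \eqref{phidec} is at most
\[
\Phi_k-\sigma\Big(\frac{1-\theta^2}{8m}-3\kappa\Big)r_k^2,
\]
and \eqref{kappa} gives \eqref{phidec}. Taking expectations, summing over $k$ and using $\Phi_k\ge0$, we obtain \eqref{sums}.
\end{proof}

The first bound in \eqref{sums} is free of $n$ even for SDFL. Replacing $\|s_k\|$ by $\sqrt n\,\Delta_{k+1}$ would lose this information.

\subsection{Bound on the gradient norm and convergence}\label{sec:grad}

We first show that a linesearch is unlikely to return a short step when the directional derivative is large. The case $t=\infty$ of the next two results suffices for the iteration bounds. Finite $t$ will be used to count samples.

\begin{lemma}\label{lem:partial}
For a call {\rm LS}$(y,e,a)$ and any $t\in(0,\infty]$ known at its start,
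\[
|\nabla f(y)^\top e|\;\Prob'(\alpha\le t)\le2(\sigma+L)\big(a+\E'[\alpha\wedge t]\big).
\]
\end{lemma}
\begin{proof}
Let $d=\nabla f(y)^\top p$, so that $|d|=|\nabla f(y)^\top e|$ is known at the start of the call. Define
\[
R=\frac1a\Big(W_0+\sum_{l\ge1:\ 2^{l-1}a\le t}2^{1-l}W_l\Big).
\]
By \eqref{W},
\[
\E'R\le3\kappa\sigma a+\kappa\sigma\,\E'\sum_{l\ge1}2^{l+1}a\,\ind_{\{2^{l-1}a\le\alpha\wedge t\}}
\le3\kappa\sigma a+8\kappa\sigma\,\E'[\alpha\wedge t].
\]
If $\alpha=0$, both initial tests fail. Then Assumption~\ref{ass:lip} gives, for both signs,
\[
\pm da+\tfrac12La^2\ge f(y\pm ap)-f(y)>-\tfrac53\sigma a^2-W_0.
\]
If $\alpha=2^la$ with $l\ge0$, then \eqref{truedec} for the step $a$, and the failure of the last test, give
\[
\begin{split}
da-\tfrac12La^2&\le f(y+ap)-f(y)\le W_0,\\
d\alpha+\tfrac32L\alpha^2&\ge f(y+2\alpha p)-f(y+\alpha p)>-\sigma\alpha^2-\tfrac23\sigma a^2-W_l-W_{l+1}.
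\end{split}
\]
If moreover $\alpha\le t$, then $(W_l+W_{l+1})/\alpha\le R$. In all cases, therefore,
\[
|d|\,\ind_{\{\alpha\le t\}}\le\big(\tfrac53\sigma+\tfrac12L\big)a+\big(\sigma+\tfrac32L\big)(\alpha\wedge t)+R.
\]
Take $\E'$ and use $\kappa\le1/64$.
\end{proof}

The lemma controls $n$ partial derivatives at $n$ different points. Transferring them to $x_k$ one at a time costs a factor $\sqrt n$, so we transfer them together. For the cyclic order we use the dyadic decomposition from the proof of the Rademacher--Menshov inequality \cite{KS}. Analogous effects are known for coordinate descent with exact derivatives: a logarithmic factor for the cyclic order on quadratics \cite{Osw,SY}, and dimension-free rates for random permutations on strongly convex functions \cite{RPCD}. Set
\[
\lambda=\begin{cases}\lceil\log_2n\rceil&\text{cyclic order},\\ 2&\text{random order},\end{cases}
\qquad C_1=2(\sigma+L),\qquad C_2=3(\sigma+L)+\lambda L.
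\]

\begin{proposition}\label{prop:grad}
For every $k$ and any $t\in(0,\infty]$ known at the start of iteration $k$,
\begin{equation}\label{grad}
\|\nabla f(x_k)\|\;\Prob_k(\|s_k\|\le t)\le C_1r_k+C_2\Big(\E_k\big[(\|s_k\|\wedge t)^2\big]\Big)^{1/2}.
\end{equation}
\end{proposition}
\begin{proof}
Write $g=\nabla f(x_k)$, $d_j=\nabla f(y_k^j)^\top e_{i_j}$ and $\rho=(\E_k[(\|s_k\|\wedge t)^2])^{1/2}$. We may suppose that $g\ne0$. Consider the events $A=\{\|s_k\|\le t\}$ and $A_j=\{\|y_k^j-x_k\|\le t\}$. Since $\|g\|^2=\sum_jg_{i_j}^2$, we have $\|g\|^2\Prob_k(A)\le S_1+S_2$, where
\[
S_1=\E_k\sum_{j=1}^n|g_{i_j}|\,|d_j|\,\ind_A,\qquad
S_2=\E_k\sum_{j=1}^n|g_{i_j}|\,|d_j-g_{i_j}|\,\ind_A.
\]
It suffices to prove that $S_1\le C_1\|g\|(r_k+\sqrt2\rho)$ and $S_2\le\lambda L\|g\|\rho$.

\smallskip
{\em Bound on $S_1$.} We have $A\subseteq A_j\cap\{\alpha_k^{i_j}\le t\}$, and $A_j$, $i_j$ and $d_j$ are known at the start of the $j$-th linesearch. By Lemma~\ref{lem:partial},
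\[
S_1\le C_1\,\E_k\sum_{j=1}^n|g_{i_j}|\Big(\bar\alpha_k^{i_j}+\ind_{A_j}(\alpha_k^{i_j}\wedge t)\Big).
\]
If $j^*$ is the last index for which $A_j$ occurs, then
\[
\sum_{j=1}^n\ind_{A_j}(\alpha_k^{i_j}\wedge t)^2\le\|y_k^{j^*}-x_k\|^2+(\alpha_k^{i_{j^*}}\wedge t)^2\le2(\|s_k\|\wedge t)^2.
\]
The Cauchy--Schwarz inequality and \eqref{rec} give the bound.

\smallskip
{\em Bound on $S_2$, cyclic order.} For integers $0\le l<\lambda$ and $b\ge0$ with $(b+1)2^l\le n$, put
\[
D_{l,b}=\nabla f\big(y_k^{(b+1)2^l+1}\big)-\nabla f\big(y_k^{b2^l+1}\big).
\]
For fixed $l$, these differences correspond to disjoint groups of orthogonal steps. Hence $\sum_b\|D_{l,b}\|^2\le L^2\|s_k\|^2$. The binary expansion of $j-1<2^\lambda$ writes $\nabla f(y_k^j)-g$ as a sum of at most $\lambda$ of the vectors $D_{l,b}$, with distinct values of $l$. Taking the $j$-th component, we get $(d_j-g_j)^2\le\lambda\sum_{l,b}(e_j^\top D_{l,b})^2$. Summing over $j$,
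\[
\sum_{j=1}^n(d_j-g_j)^2\le\lambda\sum_{l,b}\|D_{l,b}\|^2\le\lambda^2L^2\|s_k\|^2.
\]
Thus $S_2\le\lambda L\|g\|\,\E_k[\|s_k\|\ind_A]\le\lambda L\|g\|\rho$.

\smallskip
{\em Bound on $S_2$, random order.} The vector $\nabla f(y_k^j)-g$ and the event $A_j$ are known before $i_j$ is drawn from the $n-j+1$ remaining indices. Therefore
\[
\E_k\big[\ind_{A_j}(d_j-g_{i_j})^2\big]\le\frac{L^2\,\E_k[\ind_{A_j}\|y_k^j-x_k\|^2]}{n-j+1}\le\frac{L^2\rho^2}{n-j+1}.
\]
Under $\Prob_k$ the sequence $(i_1,\dots,i_n)$ is a uniform permutation, so $\E_kg_{i_j}^2=\|g\|^2/n$. Applying the Cauchy--Schwarz inequality to each term, we obtain
\[
S_2\le L\|g\|\rho\sum_{j=1}^n\frac1{\sqrt{n(n-j+1)}}\le2L\|g\|\rho,
\]
as required.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:low}, \ref{ass:lip} and~\ref{ass:noise}, the iterates of SDFL and of SDFL-E satisfy
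\[
\sum_{k=0}^\infty\E\|\nabla f(x_k)\|^2\le\Gamma\,\Phi_0,\qquad
\Gamma=\frac{16}\sigma\Big(\frac{2mC_1^2}{1-\theta^2}+C_2^2\Big).
\]
In particular, $\nabla f(x_k)\to0$ almost surely and in mean square.
\end{theorem}
\begin{proof}
With $t=\infty$, \eqref{grad} gives $\|\nabla f(x_k)\|^2\le2C_1^2r_k^2+2C_2^2\E_k\|s_k\|^2$. Take expectations, sum over $k$ and apply \eqref{sums}. The series $\sum_k\|\nabla f(x_k)\|^2$ then has finite mean, so it converges almost surely.
\end{proof}

\begin{remark}
The proof uses the stepsize rule only through \eqref{rec}. It therefore also covers the coordinatewise rule of \cite{LS}, in which $\bar\alpha_{k+1}^i=\alpha_k^i$ if $\alpha_k^i>0$ and $\bar\alpha_{k+1}^i=\theta\bar\alpha_k^i$ otherwise. For this rule, take $r_k^2=\sum_i(\bar\alpha_k^i)^2$ and $m=1$.
\end{remark}

\subsection{The accuracy needed by SDFL}

For SDFL, \eqref{newbeta} asks that $1-\beta$ be of order $1/n$, whereas \eqref{oldbeta} does not involve $n$. The next result shows that, under \eqref{old}, no condition on $\beta$ that is independent of $n$ guarantees convergence. The reason is that a single false success among $n$ linesearches prevents the stepsizes from shrinking.

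\begin{proposition}\label{prop:div}
Let $f$ satisfy Assumptions~\ref{ass:low} and~\ref{ass:lip}, and let $M=(\sigma+3L/2)/\eta^2$. Suppose that $n\ge\max\{2,\log_2(1/\theta)\}$ and
\[
1-\beta\ge160\Big(\frac M{c\eps_f}\Big)^2\,\frac{\ln n}n.
\]
Then there are unbiased estimates satisfying \eqref{old} for which SDFL has $\Delta_k\to\infty$ almost surely. For $f(x)=\frac L2\|x\|^2$, moreover, $\limsup_k\|\nabla f(x_k)\|=\infty$ almost surely, and $K_\eps$ is infinite for every $\eps>0$.
\end{proposition}
\begin{proof}
Let $\mu=16(\ln n)/n$. Since $M>2c\eps_f$, the hypothesis gives $\mu\le1/40$. Attach to every linesearch its own independent variables $\zeta_1,\zeta_2,\dots$, which take each of the values $\pm1,\pm2$ with probability $\mu$ and are zero otherwise. Let the $l$-th estimate of the linesearch have error $M\delta_k^2\zeta_l$. Since $\E\zeta_l^2=10\mu$, \eqref{old} holds. Each linesearch stops, because its errors are bounded and $f$ is bounded below.

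Consider a call LS$(y,e,a)$ in iteration $k$. We have $\delta_k\ge\eta a$, so $M\delta_k^2\ge(\sigma+3L/2)a^2$. If $p=\pm e$ satisfies $\nabla f(y)^\top p\le0$, then
\begin{equation}\label{goodside}
f(y+ap)-f(y)\le\tfrac12La^2,\qquad f(y+2ap)-f(y+ap)\le\tfrac32La^2.
\end{equation}
Hence the call returns $\alpha>0$ whenever $\zeta_1=1$ and $\zeta_2,\zeta_3\le0$. This event has probability at least $\mu/4$, so
\[
\Prob_k(s_k=0)\le(1-\mu/4)^n\le n^{-4}.
\]

Next consider the first coordinate for which $a=\Delta_k$. If $\nabla f(y)^\top e\le0$, then $(\zeta_1,\zeta_2,\zeta_3)=(1,0,-1)$ forces $\alpha\ge2a$ by \eqref{goodside}. If $\nabla f(y)^\top e>0$, take $(\zeta_1,\dots,\zeta_4)=(1,2,0,-1)$. The test along $e$ then fails, because $F(y+ae)-F(y)\ge M\delta_k^2-La^2/2>0$, and \eqref{goodside} forces $\alpha\ge2a$ along $-e$. Thus
\[
\Prob_k(\Delta_{k+1}\ge2\Delta_k)\ge\mu^3/2>n^{-3}.
\]

The variable $X_k=1\wedge\log_2(\Delta_{k+1}/\Delta_k)$ equals $\log_2\theta$ if $s_k=0$ and lies in $[0,1]$ otherwise. Therefore
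\begin{equation}\label{drift}
\E_kX_k\ge\mu^3/2-n^{-4}\log_2(1/\theta)>0.
\end{equation}
By the strong law for bounded martingale differences, $\sum_{k<N}(X_k-\E_kX_k)=o(N)$ almost surely. Hence $\Delta_k\to\infty$ almost surely.

It follows that $s_k\ne0$ infinitely often. At those iterations $\|s_k\|\ge\eta\Delta_k$, so the iterates are unbounded. Also $\E\|s_k\|\ge\eta(1-n^{-4})\E\Delta_k$, which tends to infinity by Fatou's lemma. Thus $\E\|x_k\|+\E\|x_{k+1}\|\to\infty$. The claims for $\nabla f(x)=Lx$ follow.
\end{proof}

Convergence also fails with uniformly bounded errors. If the errors are $M(\delta_k\wedge1)^2\zeta_l$, then \eqref{drift} holds whenever $\Delta_k\le1$, and the strong law rules out $\Delta_k\to0$. By \eqref{rec}, almost surely $s_k\not\to0$. For the quadratic function this gives $\nabla f(x_k)\not\to0$.

\section{Worst-case complexity results}

\subsection{Upper bounds}

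\begin{corollary}\label{cor:main}
Under Assumptions~\ref{ass:low}, \ref{ass:lip} and~\ref{ass:noise}, for every $\eps>0$,
\[
\E T_\eps\le\E N_\eps\le\frac{\Gamma\Phi_0}{\eps^2},\qquad|K_\eps|\le\frac{\Gamma\Phi_0}{\eps^2}.
\]
The common bound is
\begin{itemize}
\item[(i)] $\cO(n\eps^{-2})$ for SDFL;
\item[(ii)] $\cO(\eps^{-2}\log^2n)$ for SDFL-E with the cyclic order;
\item[(iii)] $\cO(\eps^{-2})$ for SDFL-E with the random order.
\end{itemize}
For estimates satisfying \eqref{old}, (i) holds if $1-\beta\le\gamma^2\eta^2(1-\theta^2)/(48n)$, and (ii) and (iii) hold under \eqref{oldbeta}.
\end{corollary}
\begin{proof}
We have $\eps^2N_\eps\le\sum_k\|\nabla f(x_k)\|^2$. By Jensen's inequality, $\E\|\nabla f(x_k)\|^2>\eps^2$ for every $k\in K_\eps$. Now apply Theorem~\ref{th:main}, noting that $\Gamma=\cO(m+\lambda^2)$. The last statement follows from Proposition~\ref{prop:compare}.
\end{proof}

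We next check that SDFL-E does not pay for its fewer iterations with longer linesearches. To count samples we use a recursion for negative moments of the stepsize, a device also used in \cite{DSC}.

\begin{theorem}\label{th:cost}
Let $\ell_k$ be the number of estimates computed by SDFL-E in iteration $k$. Under Assumptions~\ref{ass:low}, \ref{ass:lip} and~\ref{ass:noise},
\begin{equation}\label{evals}
\E\sum_{k<T_\eps}\ell_k\le n\Big(5+\log_2\frac1\theta\Big)\frac{\Gamma\Phi_0}{\eps^2}+\frac n2\log_2\Big(1+\frac{8\Phi_0}{\sigma r_0^2}\Big).
\end{equation}
Suppose further that the estimates are computed by \eqref{batch}, with $\kappa=(1-\theta^2)/64$ and $V$ fixed. With the random order, the expected number of evaluations of $f(\cdot,\xi)$ before iteration $T_\eps$ is $\cO(n^3\eps^{-6})$ in case (a) and $\cO(n^2\eps^{-4})$ in case (b). With the cyclic order, these bounds are multiplied by $(\log n)^{q+2}$.
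\end{theorem}
\begin{proof}
A linesearch uses three estimates if $\alpha=0$, and at most $4+l$ if $\alpha=2^la$. In both cases it uses at most $4+\frac12\log_2(1+\alpha^2/a^2)$. Here $a^2=r_k^2/n$, and $r_k^2+\|s_k\|^2\le2r_{k+1}^2/\theta^2$ by \eqref{ruleE}. By concavity of the logarithm,
\[
\ell_k\le4n+\frac n2\log_2\Big(1+\frac{\|s_k\|^2}{r_k^2}\Big)\le n\Big(5+\log_2\frac1\theta\Big)+n\log_2\frac{r_{k+1}}{r_k}.
\]
The last terms telescope, and $r_{T_\eps}^2\le r_0^2+\sum_k\|s_k\|^2$. Jensen's inequality, \eqref{sums} and Corollary~\ref{cor:main} give \eqref{evals}.

By \eqref{batch}, an estimate costs at most $2+2V/(\kappa^2\sigma^2\tau^q)$ evaluations. Within one linesearch, the values of $\tau^{-q}$ add up to at most $a^{-q}(3+\sum_{l\ge1}2^{-lq})\le4a^{-q}$. So the number of evaluations before iteration $T_\eps$ is at most
\begin{equation}\label{samples}
2\sum_{k<T_\eps}\ell_k+\frac{8Vn^{1+q/2}}{\kappa^2\sigma^2}\sum_{k<T_\eps}r_k^{-q}.
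\end{equation}
Let $C_3=C_1+2C_2$ and $\hat r=\theta^q\eps/(4C_3)$. The event $\{k<T_\eps\}$ is known at the start of iteration $k$. On it, \eqref{grad} with $t=2r_k$ gives $\Prob_k(r_{k+1}\le2r_k)\le C_3r_k/\eps$. Since $r_{k+1}\ge\theta r_k$ and $q\ge2$, on this event
\[
\E_kr_{k+1}^{-q}\le(2r_k)^{-q}+\frac{r_k^{1-q}}{4\hat r}\le\frac12r_k^{-q}+\frac14\hat r^{-q},
\]
where we used $r^{1-q}/\hat r\le\max\{r^{-q},\hat r^{-q}\}$. The quantity $U_N=\E\sum_{k\le N}\ind_{\{k<T_\eps\}}r_k^{-q}$ is finite, because $r_k\ge\theta^kr_0$. By the last inequality it satisfies $U_N\le r_0^{-q}+\frac12U_N+\frac14\hat r^{-q}\E T_\eps$. Letting $N\to\infty$, we obtain
\[
\E\sum_{k<T_\eps}r_k^{-q}\le2r_0^{-q}+\frac12\Big(\frac{4C_3}{\theta^q\eps}\Big)^q\,\frac{\Gamma\Phi_0}{\eps^2}.
\]
Insert this and \eqref{evals} into \eqref{samples}, and use $C_3=\cO(\lambda)$ and $\Gamma=\cO(\lambda^2)$.
\end{proof}

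\subsection{Lower bounds}

Exact values $F=f$ satisfy both \eqref{old} and Assumption~\ref{ass:noise}. They suffice to attain the bounds of Corollary~\ref{cor:main}. The use of a Hilbert-type matrix to produce a logarithmic loss in a cyclic method goes back to the analysis of SOR in \cite{Osw}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$ and $L,\sigma,\eps>0$, and let $\theta$ and $\eta$ be arbitrary. For each of the three methods below, there are initial stepsizes and convex functions satisfying Assumptions~\ref{ass:low} and~\ref{ass:lip}, with $\flow=\min f$ and $f(x_0)-\flow$ arbitrarily large, such that with exact values
\[
T_\eps\ge c_0\,\frac{\Lambda\,\Phi_0}{\sigma\eps^2},\qquad
\Lambda=\begin{cases}n(\sigma+L)^2&\text{for SDFL},\\ (\sigma+L\ln n)^2&\text{for SDFL-E, cyclic order},\\ \sigma^2&\text{for SDFL-E, random order}.\end{cases}
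\]
The same lower bound holds for $N_\eps$ and $|K_\eps|$.
\end{theorem}
\begin{proof}
We take $x_0=0$. In all the examples the iterates $x_k$ are deterministic, so $|K_\eps|=N_\eps\ge T_\eps$.

\smallskip
{\em A construction for the cyclic order.} Let $u\in\{0,1\}^n$ have at least two nonzero entries. Let $H$ be symmetric and positive semidefinite, with kernel $\R u$ and $\|H\|\le L/2$. Then $H_{ii}>0$ for all $i$. Define $b\in\R^n$ by
\[
b_i=\frac{1+u_i}2\Big(\sigma+\frac{H_{ii}}2\Big)+\sum_{j<i}H_{ij}u_j.
\]
Then $b^\top u=\sigma\|u\|^2+\frac12u^\top Hu=\sigma\|u\|^2$. Set $a=2\eps/\|b\|$ and, for integers $N\ge0$,
\[
f^{(N)}(x)=\frac12x^\top Hx-a\,b^\top x+\frac{L}{4\|u\|^2}\Big(u^\top x-(N+1)a\|u\|^2\Big)_+^2.
\]
This function is convex and has an $L$-Lipschitz gradient. Splitting $x$ along $u$ and $u^\perp$ shows that it is coercive. Since $f^{(N)}(x+Nau)=f^{(0)}(x)-N\sigma a^2\|u\|^2$, we have
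\[
\Phi_0=N\sigma a^2\|u\|^2+\text{a term independent of }N.
\]

Suppose that $k<N$, $x_k=kau$ and $\bar\alpha_k^i=a$ for all $i$. We claim that $s_k=au$. Assume inductively that $y=y_k^i=kau+a\sum_{j<i}u_je_j$. The last term of $f=f^{(N)}$ vanishes at $y$, $y\pm ae_i$ and $y+2ae_i$, and
\[
\nabla f(y)^\top e_i=-a\,\frac{1+u_i}2\Big(\sigma+\frac{H_{ii}}2\Big).
\]
If $u_i=1$, then $f(y+ae_i)-f(y)=-\sigma a^2$ and $f(y+2ae_i)-f(y+ae_i)=(H_{ii}-\sigma)a^2>-\sigma a^2$. The step taken is therefore $ae_i$. If $u_i=0$, then $f(y\pm ae_i)-f(y)\ge-\sigma a^2/2$, and no step is taken. This proves the claim.

Start with all stepsizes equal to $a$. Rule \eqref{ruleS} keeps them equal to $a$, and so does rule \eqref{ruleE} if $u$ is the vector of ones. In either case $x_k=kau$ and $\|\nabla f(x_k)\|=a\|b\|=2\eps$ for all $k<N$. For all large $N$ we conclude that
\begin{equation}\label{ratio}
T_\eps\ge N\ge\frac{\|b\|^2}{8\|u\|^2}\cdot\frac{\Phi_0}{\sigma\eps^2}.
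\end{equation}

{\em SDFL.} Take $u=e_1+e_2$ and $H=\frac L2(I-\frac12uu^\top)$. Then $b_1=\sigma+L/8$, and $b_i=\sigma/2+L/8$ for $i\ge3$. Hence $\|b\|^2/\|u\|^2\ge(n-1)(\sigma+L)^2/128$, and \eqref{ratio} gives the result.

\smallskip
{\em SDFL-E, cyclic order.} Let $u$ be the vector of ones. For a matrix $X$, define the vector $v(X)$ by $v(X)_i=X_{ii}/2+\sum_{j<i}X_{ij}$. It is linear in $X$, and $\|v(X)\|\le\sqrt n\|X\|_F$. We have $b=\sigma u+v(H)$ and $u^\top v(H)=0$, so
\[
\|b\|^2=n\sigma^2+\|v(H)\|^2.
\]
Let $Z_{ij}=1/(i-j)$ for $i\ne j$ and $Z_{ii}=0$. Hilbert's inequality states that $\|Z\|\le\pi$ \cite[Section 8.12]{HLP}. With $D={\rm diag}((-1)^i)$, the matrix $B=DZ-ZD$ is symmetric, satisfies $\|B\|\le2\pi$, and has
\[
|v(B)_i|=2\sum_{l<i,\ l\ {\rm odd}}\frac1l\ge\ln i.
\]
Put $G=\frac L4(I+B/8)$, $P=I-uu^\top/n$ and $H=PGP$. The eigenvalues of $G$ lie in $(0,L/2)$, so $H$ has the required properties. Moreover, $G-H=(I-P)G+PG(I-P)$ is a sum of two matrices of rank at most one and norm at most $L/2$. Thus $\|G-H\|_F\le L$. Since $v(G)=\frac L8u+\frac L{32}v(B)$,
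\[
\|v(H)\|\ge L\sqrt n\Big(\frac{\ln(n/2)}{32\sqrt2}-\frac98\Big).
\]
The vector $v(H)/L$ depends only on $n$, and it is never zero because $v(H)_1=H_{11}/2$. Hence $\|v(H)\|\ge c_1L\sqrt n\ln n$ for all $n\ge2$, with an absolute constant $c_1>0$. Now \eqref{ratio} gives the result.

\smallskip
{\em SDFL-E, random order.} Fix any $r_0$ and let $f(x)=-2\eps\,e_1^\top x+\frac L2(e_1^\top x-R)_+^2$ with $R>0$. While $e_1^\top x_k\le R$, the gradient norm is $2\eps$ and only steps along $+e_1$ are accepted. An accepted increment $t$ satisfies $\sigma t^2\le2\eps t$, so an iteration advances by at most $4\eps/\sigma$. Hence $T_\eps\ge R\sigma/(4\eps)$. On the other hand, $\Phi_0-2\eps R$ does not depend on $R$. It remains to take $R$ large.
\end{proof}

In the first two cases $\Lambda/\sigma$ equals $\Gamma$ up to a factor that depends only on $\theta$ and $\eta$. The bounds are therefore sharp jointly in $n$, $L$, $\sigma$ and $\eps$. The same holds in the third case when $\sigma\ge L$. Replacing $f$ by $t^2f(\cdot/t)$, and multiplying $\eps$ and the stepsizes by $t$, gives examples with a fixed gap $f(x_0)-\flow$ and $\eps\to0$.

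\section{Conclusions}

We have determined the worst-case number of iterations with gradient norm above $\eps$ for three coordinate linesearch methods applied to problem \eqref{prob}. For SDFL it is $\Theta(n\eps^{-2})$, which settles the question left in \cite{DLL}. Under the variance condition of that paper, the admissible value of $1-\beta$ is of order $1/n$ up to a logarithm.

Both dependences on $n$ come from the stepsize update. With rule \eqref{ruleE}, the condition on $\beta$ is independent of $n$, and the count becomes $\Theta(\eps^{-2}\log^2n)$ for the cyclic order and $\Theta(\eps^{-2})$ for the random order. The latter is smaller by a factor $n^2$ than the bounds of \cite{DLL,BCLL}, at the same order of estimates per iteration.

Our lower bounds concern these methods and not all derivative-free algorithms. We also make no claim of optimality for the number of samples. With common random numbers we obtain the order of \cite{SCD} in expectation, without logarithms and from second moments alone, but we need a known variance bound. With independent samples our bound is a factor $n$ above that of the tuned smoothing method in \cite{YC}. Whether a coordinate linesearch method can close this gap remains open.

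\begin{thebibliography}{99}
\small

\bibitem{BCMS} J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. {\em INFORMS J. Optim.} 1 (2019).

\bibitem{BCLL} A. Brilli, A. Cristofari, G. Liuzzi, S. Lucidi. Complexity results and active-set identification of a derivative-free method for bound-constrained problems. arXiv:2402.10801.

\bibitem{BKLL} A. Brilli, M. Kimiaei, G. Liuzzi, S. Lucidi. Worst case complexity bounds for linesearch-type derivative-free algorithms. arXiv:2302.05274.

\bibitem{DLL} A. De Santis, G. Liuzzi, S. Lucidi. A linesearch-based derivative-free method for noisy black-box problems. arXiv:2508.00495.

\bibitem{DRV} A. Ding, F. Rinaldi, L. N. Vicente. Sequential test sampling for stochastic derivative-free optimization. arXiv:2509.14505.

\bibitem{DVZ} M. Dodangeh, L. N. Vicente, Z. Zhang. On the optimal order of worst case complexity of direct search. {\em Optim. Lett.} 10 (2016).

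\bibitem{Dza} K. J. Dzahini. Expected complexity analysis of stochastic direct-search. {\em Comput. Optim. Appl.} 81 (2022).

\bibitem{DRRZ} K. J. Dzahini, F. Rinaldi, C. W. Royer, D. Zeffiro. Direct-search methods in the year 2025: theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

\bibitem{DSC} K. J. Dzahini, S. Shashaani, C. Cartis. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I. arXiv:2611.10296.

\bibitem{Gra} G. N. Grapiglia. Quadratic regularization methods with finite-difference gradient approximations. {\em Comput. Optim. Appl.} 85 (2023).

\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente, Z. Zhang. Direct search based on probabilistic descent. {\em SIAM J. Optim.} 25 (2015).

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, G. P\'olya. {\em Inequalities}, 2nd edition. Cambridge University Press, 1952.

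\bibitem{KS} B. S. Kashin, A. A. Saakyan. {\em Orthogonal Series}. American Mathematical Society, 1989.

\bibitem{LS} S. Lucidi, M. Sciandrone. A derivative-free algorithm for bound constrained optimization. {\em Comput. Optim. Appl.} 21 (2002).

\bibitem{Osw} P. Oswald. On the convergence rate of SOR: a worst case estimate. {\em Computing} 52 (1994).

\bibitem{PRS} A. Palmieri, F. Rinaldi, S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408.

\bibitem{RVZ} F. Rinaldi, L. N. Vicente, D. Zeffiro. Stochastic trust-region and direct-search methods: a weak tail bound condition and reduced sample sizing. {\em SIAM J. Optim.} 34 (2024).

\bibitem{SCD} S. Shashaani, C. Cartis, K. J. Dzahini. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part II. arXiv:2611.18174.

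\bibitem{SY} R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.

\bibitem{RPCD} Tight complexity of randomly permuted coordinate descent. Preprint, arXiv:2612.09654.

\bibitem{YC} H. Ye, X. Chang. Can a one-point feedback zeroth-order algorithm achieve linear dimension dependent sample complexity? arXiv:2508.12228.

\end{thebibliography}

\end{document}
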